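# The Price of Reusing One Batch in Risk-Averse Reinforcement Learning: Sharp Rates in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Volatility objectives penalize the deviation of the per-step reward from its mean, so they depend on the expected return of the policy being learned. The finite sample analysis of mean-volatility actor-critic estimates this quantity from separate data. We determine the cost of doing without such data when one batch must yield a globally $\epsilon$-optimal policy for every penalty in a class, so that the penalty can be tuned freely on that batch. We consider tabular MDPs with $S$ states, $A$ actions, effective horizon $H$, known rewards and a generative model. For convex Lipschitz penalties with a derivative that is Hölder of order $p-1$, where $1\le p\le2$, the minimax sample complexity is

$$\tilde\Theta\Big(SAH\big(\epsilon^{-2}+\min\{S,\epsilon^{-1/2}\}\,\epsilon^{-2/p}\big)\Big).$$

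The lower bound assumes a fixed penalty weight of at least 4, $A\ge2$, $H\ge\log_2S$, and that $\log(SA)$ is small compared with $\min\{S,\epsilon^{-1/2}\}$. Under these conditions and for $S\ge\epsilon^{-1/2}$, one batch attains the risk-neutral rate exactly when $p\ge4/3$. The rate becomes $\tilde\Theta(SAH\epsilon^{-5/2})$ for nonsmooth penalties, and also for law-invariant coherent risk measures with spectra bounded by 2. For the volatility objectives, logarithmically many fresh estimates of an expected return remove the whole extra cost.

## 1 INTRODUCTION

In finance, health and robotics, the user of a learning algorithm cares about risk, and data are expensive. The risk criterion is also rarely settled in advance. It is common to collect one dataset, compute policies for several attitudes towards risk, and adjust the criterion after inspecting the results.

The mean-volatility objective of Bisi et al. (2020) is well suited to this practice. It is the expected value of the transformed reward $R-\lambda(R-J_\pi)^2$, where $J_\pi$ is the expected return. Replacing the square by another convex penalty gives absolute deviations, semideviations and other lower partial moments. In every case the transformation depends on the unknown $J_\pi$.

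Eldowa et al. (2022) asked whether this dependence makes risk-averse learning more expensive than risk-neutral learning. They showed that an actor-critic algorithm reaches a stationary point of the quadratic objective at the risk-neutral rate. Their proof needs separate data for $J_\pi$, and they left open the effect of working with a single batch.

If the penalty is fixed beforehand, one can split the batch in two. If it is tuned on the batch, splitting no longer gives independence. Is fresh data for the expected return then only a convenience of the analysis, or can no algorithm do without it? We answer this question for global optimality in tabular MDPs with known rewards and a generative model. The answer depends on the smoothness of the penalty.

We make three contributions. The lower bounds require Assumption 2, and the exponents quoted here are for $S\ge\epsilon^{-1/2}$.

(i) We find, up to logarithms, the minimax size of a batch that serves all convex penalties of smoothness $p\in[1,2]$, for a fixed weight $\lambda\ge4$. The exponent of $1/\epsilon$ is $\max\{2,\tfrac12+\tfrac2p\}$.

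(ii) We show that the exponent is $5/2$ for law-invariant coherent risk measures with spectra bounded by 2. This holds for the per-step reward and, with a polynomial gap in $H$, for the return.

(iii) We show that $O(\log(1/\epsilon))$ fresh Monte-Carlo estimates of an expected return restore the exponent 2 for all the penalties in (i). Hence, for $p<4/3$, separate data of the kind used by Eldowa et al. give a polynomial saving over every single-batch algorithm.

## 2 RELATED WORKS

Zhang et al. (2021) and Xia and Ma (2023) treat the quadratic objective by replacing $J_\pi$ with a free scalar and solving ordinary MDPs. This works because the mean minimizes the expected squared deviation, which is false for other penalties. Our actor also uses a free scalar, but it must then force the expected return to be close to it.

Guarantees for one risk measure given in advance appear in Bastani et al. (2022) for quantile-weighted objectives and in Chen et al. (2024) for Lipschitz risk measures. Chávez and Li (2026) give sample complexity bounds for static risk measures. We ask for a guarantee that holds over a whole class at once, as in post-selection inference (Berk et al., 2013).

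Simultaneous guarantees are better understood for expected rewards. Serving all reward functions costs an extra factor $S$ (Jin et al., 2020). Smaller families are studied by Wu et al. (2021), Li et al. (2023), and Chen and Zhang (2026). Wang (2026) uses chaining over reward increments in multi-objective planning with a generative model. Our critic analysis is of the same kind, and it also uses the total variance argument of Azar et al. (2013) and the absorbing-state device of Agarwal et al. (2020). We claim no novelty for these tools. The strategy of decoding the transition kernel from a planner's answers comes from the lower bound of Jin et al.

To our knowledge, the hard instances, the matching actor and the resulting exponents are new. They show that the saving which chaining gives for expected utilities is impossible for nonsmooth risk criteria.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

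The MDP has $S$ states, $A$ actions, a kernel $P$, a reward $R(s,a)\in[-1,1]$, a discount factor $\gamma$ and an initial distribution $\mu_0$. We write $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. A *mixture* draws one policy at time 0 and follows it.

Let $d_\pi(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a)$. For every function $f$ of the state,

$$\mathbb E_{d_\pi}[f(s)-\gamma Pf(s,a)]=\mu_0f/H. \tag{1}$$

Let $\nu_\pi$ be the law of $R(s,a)$ under $d_\pi$. These laws form a compact convex set. We write $\langle u,\nu\rangle=\int u\,d\nu$, so the normalized expected return is $J_\pi=\langle x,\nu_\pi\rangle$.

The Kolmogorov distance $d_K$ is the largest difference between two distribution functions. If $\mathrm{TV}(f)$ is the total variation of $f$ on $[-1,1]$, integration by parts gives

$$|\langle f,\nu-\nu'\rangle|\le \mathrm{TV}(f)\,d_K(\nu,\nu'). \tag{2}$$

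We let $\mathcal U$ be the set of concave 1-Lipschitz functions on $[-1,1]$ that vanish at 0. The symbols $c,C$ denote positive absolute constants.

### 3.2 Classes of Risk Criteria

**Volatility objectives.** For a penalty $\ell$ and a weight $\lambda$, define

$$\eta^\ell_\pi=J_\pi-\lambda\,\mathbb E_{d_\pi}\big[\ell(R(s,a)-J_\pi)\big].$$

The class $\mathcal L_1$ consists of the convex 1-Lipschitz functions $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$. For $1<p\le2$, the class $\mathcal L_p$ consists of the differentiable members of $\mathcal L_1$ with

$$|\ell'(x)-\ell'(x')|\le|x-x'|^{p-1}.$$

We identify a penalty with its objective. Only its values on $[-2,2]$ matter, so $\mathcal L_2$ covers every mean-volatility objective with weight at most $\lambda/4$.

**Coherent risk measures.** Let $Q_\nu$ be the quantile function of $\nu$. A *spectrum* is a nonincreasing probability density $\varphi$ on $[0,1]$, and we require $\varphi\le2$. The class $\mathcal K$ consists of the criteria

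$$\Phi(\nu)=\inf_{\varphi\in\mathcal V}\int_0^1\varphi(t)Q_\nu(t)\,dt,$$

where $\mathcal V$ is any nonempty set of spectra. This is Kusuoka's (2001) form of a law-invariant coherent risk measure, written for rewards. A single spectrum gives a *spectral* risk measure.

**General risk-averse criteria.** The class $\mathcal R$ consists of all $\Phi$ such that, for all laws $\nu,\nu'$ on $[-1,1]$,

$$\Phi(\nu')-\Phi(\nu)\le3\sup_{u\in\mathcal U}\langle u,\nu'-\nu\rangle. \tag{3}$$

It contains $\mathcal K$. Indeed, a spectrum is a mixture of indicators $1_{[0,t]}$ with total weight at most 2, and

$$\int_0^tQ_\nu=\max_{z\in[-1,1]}\big\{tz-\langle(z-x)_+,\nu\rangle\big\}. \tag{4}$$

### 3.3 Single-Batch Learning

A *single-batch learner* draws at most $n$ transitions $s'\sim P(\cdot|s,a)$, choosing the pairs adaptively if it wishes. It then assigns a policy to every criterion in a class $\mathcal F$. It is *$(\epsilon,\delta)$-correct* if, in every MDP, with probability at least $1-\delta$, all these policies are $\epsilon$-optimal for their criteria. We denote by $n(\mathcal F,\epsilon)$ the least $n$ for which an $(\epsilon,1/4)$-correct learner exists.

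This requirement is equivalent to correctness, in every MDP, under every rule that selects the criterion from the batch and the learner's answers.

### 3.4 The Critic Algorithm

The critic has an accuracy parameter $\tau\in(0,1)$. It forms the empirical kernel $\hat P$ from $N$ transitions per pair. For a function $w$ on $[-1,1]$, let $\hat V_w$ solve

$$\hat V_w(s)=\max_a\big\{w(R(s,a))/H+\gamma\hat P\hat V_w(s,a)\big\}.$$

Lemma 1 in Appendix A rounds each $u\in\mathcal U$ to a function $u_j$ in a finite set, with error at most $2^{-j}$. Let $m=\lceil\log_2(2/\tau)\rceil$. The critic returns the value $\hat v(u)=\mu_0\hat V_{u_m}$ and a deterministic greedy policy $\pi_u$ for $u_m$, with a fixed rule for ties. The *library* $\Pi=\{\pi_u:u\in\mathcal U\}$ satisfies

$$\log|\Pi|\le\min\{S\log A,\ C\tau^{-1/2}\log(2/\tau)\}. \tag{5}$$

For a concave $K$-Lipschitz $u$, we apply the critic to $(u-u(0))/K$ and undo this normalization in the value.

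### 3.5 Monte-Carlo Estimation from Stored Transitions

A second part of the batch holds $\lceil2LH\rceil$ transitions per pair. For each $\pi\in\Pi$ we simulate $L$ trajectories from $\mu_0$. At every step the trajectory stops with probability $1-\gamma$ and records the current reward. Otherwise it takes the next stored transition of the current pair that has not yet been used for $\pi$.

Let $\hat\nu_\pi$ be the empirical law of the recorded rewards, or an arbitrary law if the stored transitions run out. We extend $\hat\nu$ linearly to mixtures, and write $\hat J_\pi$ for the mean of $\hat\nu_\pi$. We choose $L$ so that the Kolmogorov error is at most a parameter $\zeta$.

### 3.6 The Actor Algorithm

Let $\mathcal C$ be the convex hull of finitely many concave $K$-Lipschitz functions, and put

$$\Psi_{\mathcal C}(\pi)=\min_{u\in\mathcal C}\langle u,\nu_\pi\rangle .$$

We estimate the value of $\pi_u$ under another utility $u'$ by

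$$\hat G(u,u')=\hat v(u)+\langle u'-u,\hat\nu_{\pi_u}\rangle .$$

The coarse estimate $\hat\nu$ is applied only to the difference $u'-u$, which allows $\zeta$ to be much larger than $\epsilon$.

The subroutine $\mathrm{MaxMin}(\mathcal C)$ takes a finite $\tau$-net of $\mathcal C$ in the supremum norm. By linear programming, it finds a distribution $q$ on the net that maximizes $\min_{u'\in\mathcal C}\mathbb E_{u\sim q}\hat G(u,u')$. It returns the optimal value $B$ and the $q$-mixture of the policies $\pi_u$.

For a penalty $\ell$, a centre $y$ and a multiplier $\alpha\in[-1,1]$, define

$$u_{y,\alpha}(x)=x/\lambda-\ell(x-y)+\alpha(x-y).$$

**Algorithm 1** (Single-batch actor). Input: $\ell\in\mathcal L_p$ and $\epsilon\in(0,1)$.

1. Set $r=\epsilon^{1/p}$, $\kappa=20\epsilon/r$, $\tau=\epsilon/200$, $\zeta=r/400$ and $K=23$.
2. For each $(y,\alpha)$ in a grid of $[-1,1]^2$ with mesh at most $\epsilon/100$, let $\mathcal C_{y,\alpha}$ be the convex hull of the four functions $u_{y+\sigma r,\alpha}(x)+\sigma'\kappa(x-y)$, where $\sigma,\sigma'\in\{\pm1\}$. Compute $(B_{y,\alpha},\pi_{y,\alpha})=\mathrm{MaxMin}(\mathcal C_{y,\alpha})$.
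3. Discard the candidates with $|\hat J_{\pi_{y,\alpha}}-y|>r/2$.
4. Return the remaining candidate with the largest $B_{y,\alpha}$, or any policy if none remains.

A call uses only polynomially many library entries in $1/\epsilon$, and these can be computed on demand.

### 3.7 General Assumptions

Throughout, $\epsilon\in(0,1)$ and

$$D=\min\{S,\epsilon^{-1/2}\}.$$

**Assumption 1.** *The reward, $\mu_0$ and $\gamma$ are known. The weight $\lambda\ge4$ is fixed.*

The notations $\tilde O$ and $\tilde\Theta$ hide constants that depend on $\lambda$ and powers of $\log(2SAH/(\epsilon\delta))$. The upper bounds extend to smaller weights by scaling $\ell$ down. The next assumption is used only for lower bounds.

**Assumption 2.** *We have $A\ge2$, $H\ge\log_2S$ and $\log(SA)\le c_0D$, where $c_0$ is a sufficiently small absolute constant.*

## 4 MAIN RESULTS

We first treat the volatility objectives, then coherent risk measures, and finally the effect of fresh data. Upper bounds are proved in Appendix A and lower bounds in Appendix B. Appendix C proves Theorem 3.

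### 4.1 Single-Batch Analysis of Volatility Objectives

**Theorem 1** (Price of Reuse)**.** *Suppose Assumption 1 holds and let $p\in[1,2]$. Algorithm 1, run with accuracy $\epsilon/(5\lambda)$, is $(\epsilon,\delta)$-correct for $\mathcal L_p$ with a batch of size*

$$\tilde O\big(SAH(\epsilon^{-2}+D\,\epsilon^{-2/p})\big).$$

*If Assumption 2 also holds, then*

$$n(\mathcal L_p,\epsilon)\ge c\,SAH(\epsilon^{-2}+D\,\epsilon^{-2/p}).$$

The first term is the risk-neutral rate for the normalized return. The second has the following interpretation. At accuracy $\epsilon$, a convex penalty can steer about $D$ decisions independently. Choosing it on the batch can therefore bias the estimate of $J_\pi$ by about $\sqrt{SAHD/n}$. An error $\zeta$ in $J_\pi$ costs about $\zeta^p$ in the objective. For $S\ge\epsilon^{-1/2}$, the two terms balance at $p=4/3$.

### 4.2 Single-Batch Analysis of Coherent Risk Measures

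**Theorem 2** (Per-Step Reward)**.** *Under Assumption 1, a batch of size $\tilde O(SAHD\epsilon^{-2})$ suffices for an $(\epsilon,\delta)$-correct learner for $\mathcal R$. If Assumption 2 also holds, then*

$$n(\mathcal R,\epsilon)\ge n(\mathcal K,\epsilon)\ge c\,SAHD\epsilon^{-2}.$$

*The lower bound already holds for minima of two spectral risk measures.*

By (4), a spectral risk measure is a supremum of expected concave 2-Lipschitz utilities. Nearly maximizing $\hat v(u)$ over these utilities serves all spectral measures with $\tilde O(SAH\epsilon^{-2})$ samples, by Proposition 1 in Appendix A. Thus one minimum is enough to change the exponent.

**Theorem 3** (Return)**.** *Apply the criteria in $\mathcal K$ to the law of the return $(1-\gamma)\sum_t\gamma^tR(s_t,a_t)$. Under Assumptions 1 and 2, and for $S\ge\epsilon^{-1/2}$, the single-batch sample complexity lies between $c\,SA\epsilon^{-5/2}$ and $\tilde O(SAH^3\epsilon^{-5/2})$.*

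### 4.3 Fresh Estimates of the Expected Return

**Theorem 4** (Separate Data)**.** *Under Assumption 1, a batch of size $\tilde O(SAH\epsilon^{-2})$ has the following property with probability at least $1-\delta$. For any $\ell\in\mathcal L_1$, however it is chosen, an $\epsilon$-optimal policy can be found with conditional probability at least $1-\delta$ from $O(\log(2\lambda/\epsilon))$ Monte-Carlo estimates of an expected return. Each estimate uses $\tilde O(\epsilon^{-2})$ fresh trajectories from $\mu_0$, of length $\tilde O(H)$.*

The fresh data amount to $\tilde O(H\epsilon^{-2})$ transitions per penalty, with no factor $SA$. For $p=1$, Theorem 1 shows that replacing them with data collected in advance multiplies the whole batch by $D$, up to logarithms.

## 5 CONCLUSIONS

We determined the minimax cost of serving a class of risk criteria from one batch in tabular MDPs. Under our assumptions and in large state spaces, volatility penalties with $p\ge4/3$ cost no more than the expected return, up to logarithms. Rougher penalties and coherent risk measures cost polynomially more. For volatility objectives, the whole difference comes from estimating the expected return.

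The lower bounds concern classes of criteria. They do not say that any one penalty is hard. The upper bounds use a generative model and return mixtures, and they do not analyse the linear actor-critic of Eldowa et al. Matching upper bounds with restarts only, and the exact power of $H$ in Theorem 3, are left open.

## A Proofs of the Upper Bounds

### A.1 Auxiliary Lemmas

The first lemma is a constructive form of the classical entropy bound for convex functions (Bronshtein, 1976), with an extra logarithm.

**Lemma 1.** *For each $j\ge0$ there is a map $u\mapsto u_j$ on $\mathcal U$ with $\|u-u_j\|_\infty\le2^{-j}$, whose image $\mathcal N_j$ satisfies $\log|\mathcal N_j|\le C(j+1)2^{j/2}$.*

*Proof.* Let $a=2^{-j}$. Interpolate $u$ linearly on the grid of mesh $a/4$. From left to right, merge cells into maximal intervals of length at most $\sqrt a$ on which the slope varies by at most $\sqrt a$. The total length and the total variation of the slope are at most 2, so there are $O(a^{-1/2})$ intervals.

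Replace the function by its chord on each interval, and round the endpoint values to the nearest multiple of $a/2$. The interpolation, the chords and the rounding each add an error of at most $a/4$. Each endpoint and each value has $O(1/a)$ possibilities. □

**Lemma 2.** *For every policy $\pi$ and every function $f$ of the state,*

$$\gamma\,\mathbb E_{d_\pi}\mathrm{Var}_{P(\cdot|s,a)}(f)\le2\|f\|_\infty\,\mathbb E_{d_\pi}|f-\gamma Pf|.$$

*Proof.* Applying (1) to $f^2$ gives $\gamma\,\mathbb E_{d_\pi}P(f^2)\le\mathbb E_{d_\pi}f^2$. So the left side is at most $\mathbb E_{d_\pi}[f^2-(\gamma Pf)^2]$. Factor the difference of squares. □

### A.2 Proof of the Critic's Bound

**Proposition 1.** *Let $\iota=\log(2SAH/(\tau\delta))$ and $N=\lceil C_1H\iota/\tau^2\rceil$, with $C_1$ a large absolute constant. With probability at least $1-\delta$, every $u\in\mathcal U$ satisfies*

$$|\hat v(u)-\langle u,\nu_{\pi_u}\rangle|\le\tau,\qquad \hat v(u)\ge\max_\pi\langle u,\nu_\pi\rangle-\tau .$$

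*Proof.* Put $u_{-1}=0$. A *link of level $j$* is a function $f=\hat V_{u_j}-\hat V_{u_{j-1}}$ with $u\in\mathcal U$ and $0\le j\le m$. It satisfies $\|f\|_\infty\le3\cdot2^{-j}$. Let $L_j=2^{j/2}(\iota+\log N)$. We claim that, with probability at least $1-\delta$, all links and all pairs satisfy

$$|(\hat P-P)f(s,a)|\le C\sqrt{\mathrm{Var}_{P(\cdot|s,a)}(f)\,L_j/N}+C2^{-j}L_j/N. \tag{6}$$

Fix $(s,a)$. Let $\hat V_{w,z}$ be the optimal value of the empirical MDP in which playing $a$ at $s$ ends the process with payoff $z\in[-2,2]$. This function is independent of the samples at $(s,a)$, and it is 1-Lipschitz in $z$. It equals $\hat V_w$ when $z$ is the optimal empirical action value of $(s,a)$, since $\hat V_w$ then solves its Bellman equation.

Apply Bernstein's inequality to all differences $\hat V_{w,z}-\hat V_{w',z'}$. Here $w\in\mathcal N_j$, $w'\in\mathcal N_{j-1}$ with $\mathcal N_{-1}=\{0\}$, and $z,z'$ lie on a grid of mesh $2^{-m}/N$. By Lemma 1, the union bound over these choices, the pairs and the levels costs a logarithmic factor $O(L_j)$. Every link is within $2^{1-m}/N$ of one such difference, and the last term of (6) absorbs this error. This proves the claim.

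Define the finite quantity

$$\mathcal E=\sup_{\pi,\,u,\,j\le m}H\gamma\,\mathbb E_{d_\pi}|(\hat P-P)\hat V_{u_j}|.$$

For $g=\hat V_{u_j}$, the Bellman equation gives

$$g-\gamma Pg\ge u_j(R)/H+\gamma(\hat P-P)g, \tag{7}$$

with equality at greedy actions. Both $|g|$ and $|u_j|$ are at most 2. Under any $d_\pi$, the left side of (7) has mean at most $2/H$ by (1), and its negative part has mean at most $(2+\mathcal E)/H$. Hence

$$\mathbb E_{d_\pi}|g-\gamma Pg|\le(6+2\mathcal E)/H.$$

By Lemma 2, each link of level $j$ therefore has $\gamma\,\mathbb E_{d_\pi}\mathrm{Var}(f)\le C2^{-j}(1+\mathcal E)/H$.

Write $\hat V_{u_j}$ as a sum of links, and apply (6) and Jensen's inequality. The numbers $2^{-j}L_j$ decrease geometrically, so

$$\mathcal E\le C\sqrt{(1+\mathcal E)\frac{H(\iota+\log N)}{N}}+C\,\frac{H(\iota+\log N)}{N}.$$

For large $C_1$, this implies $\mathcal E\le\tau/2$.

Finally, average (7) with $j=m$ under $d_\pi$ and use (1). For every $\pi$ we get $\hat v(u)\ge\langle u_m,\nu_\pi\rangle-\mathcal E$. For $\pi=\pi_u$ we get $|\hat v(u)-\langle u_m,\nu_{\pi_u}\rangle|\le\mathcal E$. Since $\|u-u_m\|_\infty\le\tau/2$, the result follows. □

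### A.3 Analysis of the Monte-Carlo Estimates

**Proposition 2.** *Let $\zeta\in(0,1)$ and $L=\lceil4\zeta^{-2}\log(3|\Pi|/\delta)\rceil$. With probability at least $1-\delta$, we have $d_K(\hat\nu_\pi,\nu_\pi)\le\zeta$ for every mixture $\pi$ of library policies.*

*Proof.* Condition on the critic's samples and fix $\pi\in\Pi$. With an unlimited supply of stored transitions, the recorded rewards are independent with law $\nu_\pi$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their Kolmogorov error exceeds $\zeta$ with probability at most $2e^{-2L\zeta^2}$.

The actual supply runs out only if $\lceil2LH\rceil$ steps contain fewer than $L$ stops. By Chernoff's bound, this has probability at most $e^{-L/4}$. Take a union bound over $\Pi$. Mixtures follow by convexity. □

By (5), the two parts of the batch together have size

$$\tilde O\Big(SAH\big(\tau^{-2}+\min\{S,\tau^{-1/2}\}\,\zeta^{-2}\big)\Big). \tag{8}$$

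From now on we work on the events of Propositions 1 and 2, each with failure probability $\delta/2$.

### A.4 Proof of the Actor's Bound

**Lemma 3.** *Suppose $\mathrm{TV}(u-u')\le\Delta$ for all $u,u'\in\mathcal C$, and let $\xi=(4K+2)\tau+2\zeta\Delta$. The output $(B,\hat\pi)$ of $\mathrm{MaxMin}(\mathcal C)$ satisfies*

$$\Psi_{\mathcal C}(\hat\pi)\ge\max_\pi\Psi_{\mathcal C}(\pi)-\xi,\qquad|B-\Psi_{\mathcal C}(\hat\pi)|\le\xi .$$

*Proof.* Proposition 1 and (2) give

$$|\hat G(u,u')-\langle u',\nu_{\pi_u}\rangle|\le K\tau+\zeta\Delta,$$

which proves the second claim. Given $u'\in\mathcal C$, take $u$ in the net within $\tau$ of it. Then

$$\langle u',\nu_{\pi_u}\rangle\ge\max_\pi\langle u',\nu_\pi\rangle-(2K+2)\tau\ge\max_\pi\Psi_{\mathcal C}(\pi)-(2K+2)\tau .$$

By the minimax theorem, one mixture of the net's policies attains the last bound for all $u'$ at once. Optimizing with $\hat G$ loses at most a further $2(K\tau+\zeta\Delta)$. □

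*Proof of the upper bound in Theorem 1.* Write $\bar\eta=\eta^\ell/\lambda$ and $\Psi_{y,\alpha}=\Psi_{\mathcal C_{y,\alpha}}$. We show that Algorithm 1 with input $\epsilon$ is $5\epsilon$-optimal for $\bar\eta$. Note that

$$\Psi_{y,\alpha}(\pi)=\min_{\sigma=\pm1}\langle u_{y+\sigma r,\alpha},\nu_\pi\rangle-\kappa|J_\pi-y|.$$

*Step 1: accuracy of the subroutine.* Since $1\le p\le2$, we have $r\le\epsilon/r\le1$. So the functions in $\mathcal C_{y,\alpha}$ are concave and 23-Lipschitz. The function $\ell(x-y+r)-\ell(x-y-r)$ is nondecreasing in $x$, with values in $[-2r,2r]$. Hence $\Delta=4r+4\kappa\le100\epsilon/r$ is admissible, and Lemma 3 holds with $\xi\le\epsilon$.

*Step 2: retained candidates.* The map $y'\mapsto\langle u_{y',\alpha},\nu_\pi\rangle$ is concave, and it equals $\bar\eta_\pi$ at $y'=J_\pi$. Therefore

$$|J_\pi-y|\le r\quad\Longrightarrow\quad\bar\eta_\pi\ge\Psi_{y,\alpha}(\pi). \tag{9}$$

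Since $|\hat J-J|\le2\zeta$, this applies to every retained candidate.

*Step 3: a good grid point.* Let $\pi^*$ be optimal, with law $\nu^*$, mean $J^*$ and value $\bar\eta^*$. Set $\alpha^*=\langle\ell'(x-J^*),\nu^*\rangle$ if $p>1$, and $\alpha^*=0$ if $p=1$. For all real $h$ and all $\pi$,

$$\langle u_{J^*+h,\alpha^*},\nu^*\rangle\ge\bar\eta^*-|h|^p, \tag{10}$$

$$\langle u_{J^*,\alpha^*},\nu_\pi\rangle\le\bar\eta^*+(\epsilon/r)|J_\pi-J^*|. \tag{11}$$

For $p=1$ we have $\epsilon/r=1$, and both inequalities follow because $\ell$ is 1-Lipschitz.

For $p>1$, (10) follows from $\ell(x-h)\le\ell(x)-h\ell'(x)+|h|^p$. For (11), the derivative of $\bar\eta$ along $\nu^*+t(\nu_\pi-\nu^*)$ at $t=0$ is $\langle u_{J^*,\alpha^*},\nu_\pi-\nu^*\rangle$. It is nonpositive by optimality, and $\langle u_{J^*,\alpha^*},\nu^*\rangle=\bar\eta^*$.

Let $(y,\alpha)$ be a grid point nearest to $(J^*,\alpha^*)$. For $|h|\le1$, we have $\|u_{y+h,\alpha}-u_{J^*+h,\alpha^*}\|_\infty\le\epsilon/20$. Also, $\kappa|J^*-y|\le\epsilon/5$. So (10) gives

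$$\Psi_{y,\alpha}(\pi^*)\ge\bar\eta^*-2\epsilon .$$

Concavity in the centre and (11) give, for every $\pi$,

$$\Psi_{y,\alpha}(\pi)\le\langle u_{y,\alpha},\nu_\pi\rangle-\kappa|J_\pi-y|\le\bar\eta^*+\epsilon-19(\epsilon/r)|J_\pi-y|.$$

*Step 4: conclusion.* By Lemma 3, $\Psi_{y,\alpha}(\pi_{y,\alpha})\ge\bar\eta^*-3\epsilon$. The last display then forces $|J_{\pi_{y,\alpha}}-y|\le4r/19$. So this candidate is retained, and $B_{y,\alpha}\ge\bar\eta^*-4\epsilon$.

The returned candidate has a value of $B$ at least as large. By Lemma 3 and (9), its objective is at least $\bar\eta^*-5\epsilon$. The batch size follows from (8). □

### A.5 General Risk-Averse Criteria

*Proof of the upper bound in Theorem 2.* By (2) and (3), every $\Phi\in\mathcal R$ is 6-Lipschitz in $d_K$. Return the mixture of library policies that maximizes $\Phi(\hat\nu_\pi)$.

Let $\nu^*$ be an optimal law. For each $u\in\mathcal U$, Proposition 1 gives $\langle u,\nu_{\pi_u}-\nu^*\rangle\ge-2\tau$. The set $\mathcal U$ is convex and compact. By the minimax theorem, one mixture $\pi$ satisfies $\langle u,\nu_\pi-\nu^*\rangle\ge-2\tau$ for all $u\in\mathcal U$.

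By (3), this mixture is $6\tau$-optimal. The returned mixture is therefore $(6\tau+12\zeta)$-optimal. Take $\tau=\zeta=\epsilon/18$ in (8). □

### A.6 Fresh Estimates

*Proof of Theorem 4.* We use only the critic, with $\tau=\epsilon$. We obtain error $O(\epsilon)$ for $\bar\eta$, and rescaling $\epsilon$ gives the statement. Since $\ell$ is 1-Lipschitz,

$$\bar\eta_\pi\ge\langle u_{y,0},\nu_\pi\rangle-|J_\pi-y|=\min_{|\alpha|\le1}\langle u_{y,\alpha},\nu_\pi\rangle\ge\bar\eta_\pi-2|J_\pi-y|. \tag{12}$$

Take a grid of $[-1,1]$ with mesh at most $\epsilon$ that contains both endpoints. On it, choose $y$ to maximize $\min_\alpha\hat v(u_{y,\alpha})$, where $\alpha$ also ranges over the grid. Let $\pi_\alpha$ be the critic's policy for $u_{y,\alpha}$. Compare $y$ with the grid point nearest to $J^*$, using (12) and Proposition 1. This gives, for every grid value $\alpha$,

$$\langle u_{y,\alpha},\nu_{\pi_\alpha}\rangle\ge\bar\eta^*-O(\epsilon). \tag{13}$$

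Let $\hat z_\alpha$ be a fresh estimate of $J_{\pi_\alpha}-y$ with error at most $\epsilon$. If $\hat z_1\le0$, return $\pi_1$. If $\hat z_{-1}\ge0$, return $\pi_{-1}$. In either case the corresponding $\alpha$ attains the minimum in (12) up to $2\epsilon$, so (13) proves the claim.

Otherwise, bisection finds neighbouring grid values with $\hat z_\alpha<0\le\hat z_{\alpha'}$. Mix $\pi_\alpha$ and $\pi_{\alpha'}$ so that these two estimates average to zero. The mixture has $|J-y|\le\epsilon$. Since $\|u_{y,\alpha}-u_{y,\alpha'}\|_\infty\le2\epsilon$, it also satisfies the bound in (13). By (12), it is $O(\epsilon)$-optimal.

Bisection uses $O(\log(2/\epsilon))$ estimates. Each averages normalized returns truncated after $\lceil H\log(2/\epsilon)\rceil$ steps. Hoeffding's inequality gives the stated number of trajectories. □

## B Proofs of the Lower Bounds

We build criteria that dictate $k$ binary decisions and also require the expected return to be close to zero. To meet both demands for every pattern of decisions, the learner must estimate every signed sum of $k$ unknown transition probabilities.

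### B.1 The Hard Instances

Let $k=\lfloor c_1D\rfloor$, $w=1/(24k)$ and $\rho=10^7\epsilon^{1/p}$. For coherent risk measures, take $p=1$. The constant $c_1$ is small, and $c_0$ is chosen afterwards. Assumption 2 makes $D$ large, so $k\ge1$, $H\ge2$ and $\rho\le1/2$.

**Lotteries.** Divide the $12k$ points $-1+(i-\frac12)w$, $1\le i\le 12k$, into $4k$ consecutive triples. All of them lie in $(-1,-\frac12)$. Label their centres $z_{j,\beta}$, with $j\le2k$ and $\beta=\pm1$. Define:

- $X_{j,\beta}$ equals $z_{j,\beta}$ with probability $\frac12$, and each of $z_{j,-\beta}\pm w$ with probability $\frac14$.
- $Y_{-1}$ equals $\frac58$.
- $Y_{+1}$ equals $\frac12$ or $1$ with equal probabilities.

Both versions of $X_j$ put mass $\frac12$ on each of the same two triples, symmetrically about the centres. The mean of $Y_\beta$ is $(11+\beta)/16$. To *play* a lottery is to move to an absorbing state whose reward is drawn from it. All non-absorbing states have reward zero.

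**Arms.** Let $h$ be the largest integer with $2^{h+2}\le S$. The agent moves deterministically down a binary tree of depth $h$. An *arm* is a leaf together with an action. The set $E$ of arms has $SA/8\le|E|\le SA$.

Assign to the arms codewords $c_e\in\{\pm1\}^k$ that differ pairwise in at least $k/4$ positions. A Hamming ball of radius $k/4$ contains at most a fraction $\exp(-k/8)$ of the cube. So a greedy choice succeeds, because $\log(SA)\le k/8$.

**Transitions.** The unknown parameter is $\theta\in\{\pm1\}^{E\times[k]}$. Under arm $e$, the agent stays at its leaf with probability $\gamma$. Otherwise it exits in one of two equally likely ways:

- It plays $X_{k+j,c_e(j)}$, with $j$ uniform in $[k]$.
- It moves to a decision state $(j,\sigma)\in[k]\times\{\pm1\}$, drawn with probability $(1+\rho\sigma\theta_{e,j})/(2k)$.

At $(j,\sigma)$, action $\beta=\pm1$ plays $X_{j,\beta}$ or $Y_{\sigma\beta}$ with equal probabilities. There is also a *calibration state*, where action $\beta$ plays $Y_\beta$. Surplus actions duplicate existing ones.

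The process starts at the root with probability $\frac18$ and at the calibration state with probability $\frac18$. With probability $\omega$, fixed below, it starts in an absorbing state of reward $-1$. Otherwise it starts in an absorbing state of reward 0. At most $S/2+14k+6\le S$ states are used, and any others are unreachable.

**Masses.** The *mass* of a lottery is its weight in $\nu_\pi$. The time $t$ of arrival after an exit has the same law under all $\pi$ and $\theta$. Starting from the root,

$$g:=\mathbb E\gamma^{t}=\frac{\gamma^{h+1}}{1+\gamma}\le\frac\gamma2 .$$

Put $M=\gamma g/32$. Since $\gamma^{h+2}\ge\gamma^H\ge\frac14$, we have $M\ge1/256$ and $g\ge1/8$.

For each $j\le k$, the two versions of $X_j$ have total mass $M/k$. For each $j>k$, they have total mass $g/(16k)$. The $Y$-lotteries receive mass $M$ from the tree and $\gamma/8$ from the calibration state.

Consequently, the following do not depend on $\pi$ or $\theta$:

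- the mass and mean of each triple;
- the masses $m_-,m_0,m_+$ of the negative, zero and positive rewards.

We have $\gamma/8\le m_+\le9/64$. The $X$-lotteries contribute a constant $J_X\in[-3\gamma/64,0]$ to the mean. Set $\omega=\frac{11}{16}m_++J_X$, which lies in $(0,\frac18)$. Then $m_-\le\frac14$ and $m_0\ge\frac58$. If $y_\pm$ is the mass of $Y_{\pm1}$, then

$$J_\pi=(y_+-y_-)/16. \tag{14}$$

Since $\gamma/8\ge M$, randomizing at the calibration state can always make $J_\pi=0$.

### B.2 The Hard Criteria

A *target* is a pair $(e,b)\in E\times\{\pm1\}^k$. Extend $b$ by setting $b_{k+j}=c_e(j)$. Let $\mathrm{err}(\pi)$ be the total mass of the lotteries $X_{j,-b_j}$ with $j\le2k$. Consider the policy that uses arm $e$, plays $b_j$ at $(j,\sigma)$, and calibrates. It has $\mathrm{err}=0$ and $J=0$.

**Lemma 4.** *For each target there is a criterion in $\mathcal L_p$, independent of $\theta$, under which every policy has suboptimality at least*

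$$\big(w^2\,\mathrm{err}(\pi)+|J_\pi|^p\big)/32. \tag{15}$$

*For $p=1$, there is also a minimum of two spectral risk measures with this property.*

*Proof.* In this proof, "constant" means independent of $\pi$ and $\theta$.

*Volatility objectives.* Let $\psi_j$ equal $-1$ to the left of $z_{j,b_j}-w$, equal 0 to the right of $z_{j,b_j}+w$, and be linear in between. Define $F$ by $F(0)=0$ and

$$F'(x)=w\sum_{j\le2k}\psi_j(x)+\tfrac14\,\mathrm{sign}(x)\min\{|x|,\tfrac12\}^{p-1}+t\min\{2x_+,1\}.$$

When $p=1$, the value $F'(0)=0$ is a subgradient.

On $[\frac12,1]$, the function $F$ is affine with slope $v=t+2^{1-p}/4$. Across each triple, $F'$ is affine. Hence $\langle F',\nu_\pi\rangle=vm_+-I$ for a constant $I$ that does not involve $t$. Since $-\frac13\le F'\le0$ on the negative axis, $I\in[0,\frac1{12}]$. Choose $t$ so that $v=(1-I)/(1-m_+)$. Then $0\le t\le v\le1.2$, and

$$1+\langle F',\nu_\pi\rangle=v. \tag{16}$$

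The function $F$ is convex, nonnegative and 1.2-Lipschitz. It satisfies $F(x)\ge|x|^p/16$ on $[-1,1]$. For $p>1$, the three terms of $F'$ have Hölder constants at most $\frac12$, $\frac12$ and $2.4$. Since $\lambda\ge4$, the penalty $\ell=F/\lambda$ belongs to $\mathcal L_p$.

Across the triple centred at $z_{j,b_j}$ we have $F''=\frac12$. Across the triple centred at $z_{j,-b_j}$, the function $F$ is affine. So $\mathbb EF(X_{j,-b_j})-\mathbb EF(X_{j,b_j})=w^2/8$. The positive rewards have constant mass, and they account for all variation in $J_\pi$. Thus, for a constant $C_F$,

$$\langle F,\nu_\pi\rangle=C_F+vJ_\pi+w^2\,\mathrm{err}(\pi)/8. \tag{17}$$

By convexity, $F(x-J)\ge F(x)-JF'(x)$. At $x=0$, the two sides differ by $F(-J)$. Integrating and using (16) and (17), we get

$$\eta^\ell_\pi\le-C_F-w^2\,\mathrm{err}(\pi)/8-m_0F(-J_\pi),$$

with equality when $J_\pi=0$. The optimal value is therefore $-C_F$, and (15) follows.

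*Coherent risk measures.* Divide the quantile levels into four consecutive blocks, of lengths $m_-$, $m_0$, $m_+/2$ and $m_+/2$. The integrals of $Q=Q_{\nu_\pi}$ over these blocks are

$$\text{a constant},\qquad0,\qquad\frac{5m_+-y_+}{16},\qquad\frac{5m_++3y_+}{16}.$$

Each triple occupies a constant interval of levels. Let $t_j$ be the midpoint of the interval of the triple centred at $z_{j,b_j}$. Then $\int_0^{t_j}Q$ equals a constant minus $w/4$ times the mass of $X_{j,-b_j}$.

Let $\varphi_0$ take the values $5+w\sum_j1_{[0,t_j]}$, $4$, $3$ and $1$ on the four blocks. The terms in $y_+$ cancel, so

$$\int\varphi_0Q=C_\varphi-w^2\,\mathrm{err}(\pi)/4$$

for a constant $C_\varphi$. Also, $Z=\int\varphi_0$ lies in $[3,6]$.

Let $\chi$ equal $-(1-m_0)/m_0\in[-1,0]$ on the second block and 1 elsewhere. Then $\int\chi=0$ and $\int\chi Q=J_\pi$. The functions $\varphi_\pm=(\varphi_0\pm\chi/2)/Z$ are nonincreasing probability densities bounded by 2, and

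$$\min_\pm\int\varphi_\pm Q=\frac{C_\varphi-w^2\,\mathrm{err}(\pi)/4-|J_\pi|/2}{Z}.$$

This gives (15) with $p=1$. □

### B.3 Decoding the Kernel

**Lemma 5.** *Suppose $\theta_e$ and $\theta'_e$ differ in at least $k/25$ positions. Then no policy is $\epsilon$-optimal under both $\theta$ and $\theta'$ for the criterion with target $(e,\theta_e)$.*

*Proof.* Fix a policy $\pi$, and weight each history up to the exit by its discount factor. Let $q_{e'}$ be the resulting share of exits through arm $e'$, so that $\sum_{e'}q_{e'}=1$. Let $\beta_{e',j,\sigma}$ be the weighted mean action that $\pi$ takes if such an exit leads to $(j,\sigma)$.

The law of the history before the exit does not depend on $\theta$. Given the arm, the destination is independent of that history. So $q$ and $\beta$ do not depend on $\theta$, and neither does the behaviour at the calibration state. Put $\bar\beta_{e',j}=\frac12\sum_\sigma\beta_{e',j,\sigma}$. By (14),

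$$J_\pi(\theta)-J_\pi(\theta')=\frac{M\rho}{16}\sum_{e'}q_{e'}\frac{\langle\theta_{e'}-\theta'_{e'},\bar\beta_{e'}\rangle}{k}. \tag{18}$$

Let $b=\theta_e$ and

$$\Gamma=1-q_e+q_e\|b-\bar\beta_e\|_1/k .$$

By the distance between codewords, the other arms contribute at least $(g/16)(1-q_e)/4$ to $\mathrm{err}(\pi)$. Since $\rho\le\frac12$, the decisions after arm $e$ contribute at least $(M/4)\,q_e\|b-\bar\beta_e\|_1/k$. Hence $\mathrm{err}(\pi)\ge M\Gamma/4$.

Suppose $\pi$ is $\epsilon$-optimal in both models. By (15), $\mathrm{err}(\pi)\le32\epsilon/w^2\le Cc_1^2$. So $\Gamma\le1/100$ when $c_1$ is small. Also by (15), $|J_\pi|\le32\epsilon^{1/p}$ in both models.

Let $f\ge1/25$ be the fraction of positions in which $\theta_e$ and $\theta'_e$ differ. Then $\langle\theta_e-\theta'_e,b\rangle/k=2f$, so the sum in (18) is at least

$$2fq_e-2q_e\|b-\bar\beta_e\|_1/k-2(1-q_e)\ge2f-4\Gamma\ge\tfrac1{25}.$$

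Thus (18) is at least $\rho/102400>64\epsilon^{1/p}$, which is a contradiction. □

*Proof of the lower bounds in Theorems 1 and 2.* Take an $(\epsilon,1/4)$-correct learner that uses $n$ samples, and collect its answers for all targets. Let $\hat\theta$ be a parameter under which all these answers are $\epsilon$-optimal, or any parameter if there is none.

With probability at least $3/4$, the true $\theta$ is such a parameter. By Lemma 5, $\hat\theta$ is then wrong in less than a fraction $1/25$ of the coordinates. So its expected fraction of errors is at most $0.29$.

We now use Assouad's method (see Tsybakov, 2008). Flipping $\theta_{e,j}$ changes only two transition probabilities of arm $e$. The divergence per sample from that arm is

$$\frac{\rho}{2Hk}\log\frac{1+\rho}{1-\rho}\le\frac{2\rho^2}{Hk}.$$

By the chain rule, the divergence between the two transcripts is at most this number times the expected number of samples from $e$. Its average over uniform $\theta$, $e$ and $j$ is at most $2n\rho^2/(Hk|E|)$. By Pinsker's and Jensen's inequalities, every estimator has expected error fraction at least

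$$\frac12\left(1-\sqrt{\frac{n\rho^2}{Hk|E|}}\right).$$

Hence $n\ge Hk|E|/(6\rho^2)\ge c\,SAHD\epsilon^{-2/p}$. This proves the lower bound in Theorem 2 and the second term in Theorem 1.

The first term is the usual risk-neutral bound, which applies because $0\in\mathcal L_p$. For completeness, keep the tree and the waiting at the leaves, and start at the root. Let every exit lead to an absorbing reward $\pm1$. In a reference model all signs are fair. In model $e$, the sign after arm $e$ has mean $\rho'=3\epsilon/g\le\frac12$.

In model $e$ we have $J_\pi=3\epsilon q_e$. An $\epsilon$-optimal policy therefore has $q_e\ge2/3$, and so identifies $e$. The learner does this with probability at least $3/4$ in model $e$. In the reference model, the probability of naming $e$, averaged over $e$, is at most $1/|E|\le1/4$. The average divergence from the reference model to model $e$ is at most $n\rho'^2/(H|E|)$. Pinsker's inequality gives $n\ge c\,SAH\epsilon^{-2}$. □

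## C Risk Measures of the Return

*Proof of Theorem 3.* For the lower bound, modify the instances of Appendix B so that every arm exits immediately. Add $O(k+h)$ delay states of reward zero, so that every absorbing state is entered at time $h+2$. The return is then $\gamma^{h+2}$ times the absorbing reward.

The law of that reward has the same form as before, with masses read as probabilities. The codeword lotteries have total mass $\frac1{16}$, the calibration state supplies mass $\frac18$, and $M=\frac1{32}$. Again $\omega=\frac{11}{16}m_++J_X$ lies in $(0,\frac18)$, so $m_0\ge\frac58$.

The coherent part of Lemma 4 therefore applies to this law. Criteria in $\mathcal K$ are positively homogeneous, and $\gamma^{h+2}\ge\frac14$. So Lemma 5 applies with $4\epsilon$ in place of $\epsilon$. The divergence per sample is now at most $2\rho^2/k$, and the same argument gives $n\ge c\,SAD\epsilon^{-2}$.

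For the upper bound, let $T=\lceil H\log(1/\epsilon)\rceil$. Truncate the return after $T$ steps, and round each summand towards zero to a multiple of $\epsilon/T$. This changes the return by at most $2\epsilon$, and so changes each criterion in $\mathcal K$ by at most $2\epsilon$. The partial sums take $O(T/\epsilon)$ values.

Let $\mathcal N$ be an $\epsilon$-net from Lemma 1. For each utility in $\mathcal N$, run backward induction on the time, the state and the partial sum. At each time step, use a separate set of

$$\big\lceil CT^2\epsilon^{-2}\log\big(2SAT|\mathcal N|/(\epsilon\delta)\big)\big\rceil$$

transitions per pair. The value function of the next step is independent of these samples. By Hoeffding's inequality, with probability at least $1-\delta/2$, all backups for all utilities have error at most $\epsilon/T$. The greedy policies then form a library that contains an $O(\epsilon)$-optimal policy for every $u\in\mathcal U$. This stage uses $\tilde O(SAH^3\epsilon^{-5/2})$ samples.

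Estimate the law of the rounded return of each library policy as in Proposition 2, using $\tilde O(\epsilon^{-5/2})$ simulated trajectories of length $T$. This needs $\tilde O(SAH\epsilon^{-5/2})$ further stored transitions. The argument of Section A.5 gives an $O(\epsilon)$-optimal mixture for every $\Phi\in\mathcal K$. Rescaling $\epsilon$ completes the proof. □
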